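# Learning Deterministic Pushdown Automata Under Opaque Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what access to the stack is needed for active learning of deterministic pushdown automata (DPDA). We show, without any complexity assumption, that reading the stack is not enough. A learner with membership, equivalence and stack-content queries, whose hypotheses are DPDA, needs $2^{n^{\Omega(1)}}$ queries or hypotheses of that size. This holds even for deterministic visibly pushdown automata (DVPA) of size $n$ and a teacher returning shortest counterexamples.

In contrast, it helps to copy the stack between runs without reading it. DVPA are learnable in polynomial time with one copy per query. The same holds for all DPDA if the stack height is visible and ε-transitions can be executed one at a time. For DPDA accepting by empty stack, the height may also be hidden if a query can contain many copies. The running times are polynomial in the size of the target and the length of its runs on the counterexamples.

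**Keywords and phrases** pushdown automata, active learning, query lower bounds

## 1 Introduction

Angluin's $L^*$ algorithm learns a finite automaton in polynomial time from membership and equivalence queries [3]. A natural next target is the class of DVPA, in which the input letter determines the type of the stack operation [2]. Their equivalence is decidable in polynomial time, and their languages have canonical automata. However, a canonical automaton can be exponentially larger than a smallest one [1], and minimization is NP-complete [8].

Michaliszyn and Otop [16] observed that, unless P = NP, no polynomial-time learner can always return a smallest DVPA. They showed that this remains true if the learner can read the stack. They then gave a polynomial-time learner that both reads and overwrites the stack.

Their negative result does not exclude a learner that returns a polynomially larger automaton, so it does not show that any access to the stack is necessary. For one-counter automata, such a learner does exist [15]. Their positive result requires the learner to understand how the stack is represented. They ask whether reading can be dropped, whether it suffices to move an unreadable stack between runs through a register, and whether one can learn real-time DPDA or all DPDA [16, Section 9].

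### 1.1 Our framework

We adopt their register model and call it the *opaque stack* setting. The learner can save the stack of one run and load it into another run, which keeps its own state. It never sees a stack symbol and does not know the stack alphabet. If the target has ε-transitions, the learner executes them one at a time.

We prove three main results.

- **Reading is insufficient** (Theorem 3). Learning DVPA with DPDA as hypotheses requires exponentially many queries or exponentially large hypotheses, even with read access to the stack. The learner may be randomized and computationally unbounded.
- **One copy per query is sufficient if the height is visible** (Theorem 5). This holds for all DPDA accepting by final state. For DVPA the height is known from the input, so only acceptance bits are used. This answers the register question of [16].
- **Many copies make the height unnecessary under empty-stack acceptance** (Theorem 10). Every deterministic context-free language with an endmarker has such an automaton.

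We also show that single-stepping cannot be dropped from the second result (Proposition 6). Our learners do not return minimal automata.

### 1.2 Related work

The learners of [11, 13] construct canonical automata and are therefore exponential in the size of a smallest DVPA. Modular representations have recently been proposed with the aim of avoiding this cost [7]. Approximating the smallest DVPA within a constant factor is NP-hard [8], and learning context-free grammars is hard under cryptographic assumptions [5].

Deterministic one-counter automata can be learned in polynomial time from membership queries and shortest counterexamples [15]. By Theorem 3, this fails with two stack symbols above the bottom marker. Visible height is the analogue of counter-value queries [6].

Our adversary follows the method of approximate fingerprints and certificates [4, 9]. The last step of the size bound uses the phenomenon that makes canonical DVPA large [1]. The bound does not apply to nondeterministic hypotheses or to weighted ones such as those of [14].

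Both learners analyze counterexamples by gradual replacement, in the manner of Rivest and Schapire [17]. Section 5 needs a learner for simple grammars. Ishizaka's algorithm [12] proposes nondeterministic grammars, so we give one whose hypotheses are simple. It uses his idea of testing a nonterminal against a minimal suffix, and it is guided by prime decomposition as in [10].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The sets of prefixes and suffixes of a word $w$ are $\mathrm{Pre}(w)$ and $\mathrm{Suf}(w)$, and $w^{-1}L=\{v : wv\in L\}$. Products and left quotients of prefix-free languages are prefix-free.

**Pushdown automata.** A DPDA $\mathcal T$ has an input alphabet $\Sigma$, states $Q$, a stack alphabet $\Gamma$ and an initial configuration $c_0=(q_0,\bot)$, where $\bot\in\Gamma$. The *head* of a configuration consists of its state and top symbol. A head is either *busy*, with a single ε-transition, or *waiting*, with one transition for each letter.

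A transition changes the state and replaces the top symbol by a word. It is a *push*, *neutral* or a *pop* if the height increases, stays the same or decreases. The size $|\mathcal T|$ is the number of transitions plus the total length of their words. It bounds the number of heads.

Under *final-state acceptance*, a configuration is accepting if its state is final, and $\bot$ always stays at the bottom. Under *empty-stack acceptance*, a configuration is accepting if its stack is empty. A word is accepted if an accepting configuration is reached with the whole word read.

A DVPA accepts by final state and has no ε-transitions. Its alphabet has a known partition into calls, local letters and returns. Calls add one symbol and local letters leave the stack unchanged; neither inspects the stack. Returns pop, except on $\bot$.

**Steps and observations.** Let $A=\Sigma\cup\{\tau\}$ be the set of *steps*, where $\tau$ executes one ε-transition. We write $c\cdot a$ for the result of step $a$ in configuration $c$. A step that is not enabled leaves $c$ unchanged. The *observation* $\mathrm{obs}(c)$ says whether $c$ is accepting and whether it is busy. For automata without ε-transitions we omit $\tau$ and the second bit.

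**Queries.** Let $\langle c,c'\rangle$ be the configuration with the state of $c$ and the stack of $c'$. A *program* is a list of configurations, each defined from $c_0$ or earlier entries by a step or by $\langle\cdot,\cdot\rangle$. Programs need only registers for stacks, since a state can be recreated by repeating the steps and loads that led to it.

**Table 1** Queries.

| Query | Input | Output |
|---|---|---|
| membership | $w\in\Sigma^*$ | whether $\mathcal T$ accepts $w$ |
| equivalence | a DPDA $\mathcal H$ | YES, or a word accepted by exactly one of $\mathcal H,\mathcal T$ |
| stack-content | $w\in A^*$ | the stack of $c_0\cdot w$ |
| copy | a program | the observation of its last entry |
| single-copy | $w,u,v\in A^*$ | the observation of $\langle c_0\cdot w,\,c_0\cdot u\rangle\cdot v$ |

The height is *visible* if the last two queries also return it. For DVPA, a single-copy query can be simulated by one stack-content query and one single-reset query of [16].

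Learning ends when an equivalence query returns YES. For DPDA targets, $\ell\ge1$ bounds the length of each counterexample and the number of transitions that $\mathcal T$ performs on it, including trailing ε-transitions. We assume that these runs are finite. Without ε-transitions, $\ell$ is just a bound on the length.

## 3 Difficulty of learning with read access

We construct a language with no small DPDA, together with a family of small DVPA. On any fixed word, almost all members of the family agree with the language.

**The language.** Let $k$ be a sufficiently large power of two, $N=k^2$ and $m=k^3$. The *data* are tables $x_1,\dots,x_m\in[k]^N$, indices $i_1,\dots,i_m\in[N]$ and a vector $y\in\{0,1\}^k$. In binary they occupy $D=m(N\log k+\log N)+k$ bits. The *pads* $p_0,\dots,p_m$ are binary words of length $2D$. Let $M=D+2D(m+1)$ and parse each $u\in\{0,1\}^M$ as

$$u=x_1p_1i_1\;\cdots\;x_{m-1}p_{m-1}i_{m-1}\;\;x_m\,p_0\,p_m\,i_m\;\;y .$$

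Put $f(u)=1$ if there is $j$ with $x_t[i_t]=j$ for all $t$ and $y[j]=1$. Otherwise put $f(u)=0$.

The calls are $0,1$ and the returns are $\bar0,\bar1$. Let $\bar u$ be the reversal of $u$ with all letters barred, and define

$$\hat u=u\,\bar u\,\overline{f(u)},\qquad L=\{\hat u : u\in\{0,1\}^M\}.$$

All words of $L$ have length $\Lambda=2M+1$.

**The targets.** For $g\in[N]^m$, put $f_g(u)=f(u)$ if $i_t=g_t$ for some $t$, and $f_g(u)=0$ otherwise. Define $L_g$ like $L$, with $f_g$ in place of $f$.

A DVPA $\mathcal T_g$ recognizes $L_g$ as follows. It counts positions and always pushes the call that it reads. In block $t$ it remembers $x_t[g_t]$ and compares $i_t$ with $g_t$. At the first match it keeps $j=x_t[g_t]$, and later it records $y[j]$. It then checks the returns against the stack. In this pass it sees $i_t$ before $x_t$, so it can verify that $x_t[i_t]=j$ for all $t$. It now knows $f_g(u)$ and checks the last letter.

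A state consists of a constant number of integers bounded by $\Lambda$, so $|\mathcal T_g|=k^{O(1)}$. The stack content after a word does not depend on $g$. For every fixed word $w$ and uniformly random $g$,

$$\Pr[L\text{ and }L_g\text{ disagree on }w]\le(1-1/N)^m\le e^{-k}.\tag{1}$$

**Cuts and exits.** Suppose that a DPDA $\mathcal H$ of size $s\le 2^{k/2}$, with either acceptance mode, agrees with $L$ on all words of length $\Lambda$. We derive a contradiction. The pads will force $\mathcal H$ to use its stack much as a DVPA does.

Consider the accepting run of $\mathcal H$ on $\hat u$. The *position* of a configuration is the number of letters read. For $t\in[m]$, take the part of the run from just after the letter preceding $p_t$ to just after the last letter of $p_t$. Its first configuration of minimal height is the $t$-th *cut*. The cut depends only on the prefix of $u$ ending with $p_t$.

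The *base* of a cut is its stack without the top symbol. Its *exit* is the first later configuration of smaller height, if there is one. The stack at the exit is the base, and the transitions between the cut and the exit do not depend on the base.

The *signature* of a cut is its position and head. The signature of an exit is its position and state. There are at most $B=(\Lambda+1)s$ signatures of each kind, and $B<2^k$.

► **Lemma 1.** *The pads can be fixed so that, for all data:*

*(a) no cut has an exit at a position smaller than $M$;*

*(b) the $m$-th cut has an exit before $\bar p_0$ has been read completely.*

*Proof.* We first bound the height. In a maximal ε-run that terminates, consider the configurations whose height is never undercut later in that run. Their heads are distinct, as otherwise the run would repeat forever. The first of them has minimal height, and consecutive ones differ in height by at most $s$. So the run adds at most $s^2$ symbols. Just after each of the first $M$ letters, the height is therefore at most $2s^2M+1$.

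For (a), fix $t$ and the prefix $v$ preceding $p_t$. Let $\sigma$ be the stack just after $v$ is read. Call $p$ *bad* if, for some $u$ beginning with $vp$, the $t$-th cut has an exit at a position smaller than $M$. This exit comes after $p$ has been read, and its stack is a proper prefix of $\sigma$.

Suppose that bad values $p\ne p'$, witnessed by $u,u'$, have the same exit configuration at the same position. Then $\mathcal H$ accepts the word that follows $\hat u'$ up to this position and $\hat u$ afterwards. This word has length $\Lambda$ and matches $p'$ with $\bar p$, so it is not in $L$. Hence there are at most $B(2s^2M+1)$ bad values.

For (b), fix the data and all pads except $p_0$, and call $p_0$ *bad* if (b) fails. Suppose that two bad values give words $u\ne u'$ whose $m$-th cuts have the same signature, and whose exits have the same signature or are both absent. Note that $f(u)=f(u')$.

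On the word $u\,\overline{u'}\,\overline{f(u)}$, the automaton follows its run on $\hat u$ up to the cut. It then performs the transitions of its run on $\hat u'$. If there is no exit, it accepts. Otherwise it reaches the exit configuration of the run on $\hat u$ with the same remaining input, and again accepts. This word is not in $L$, so there are at most $B(B+1)$ bad values.

Both bounds are $2^{O(k)}$. For independent uniform pads, the probability of a failure for some data is at most $2^D(m+1)2^{O(k)}2^{-2D}$. This is smaller than $1$, since $D\ge k^5$. ◀

► **Lemma 2.** *Every DPDA of size at most $2^{k/2}$ disagrees with $L$ on some word of length $\Lambda$.*

*Proof.* Let $\mathcal H$ be as above and fix the pads by Lemma 1. By induction on $t$, we construct prefixes $v_1,\dots,v_k$ of $t$ blocks each, with common indices $i_1,\dots,i_t$, such that:

- every block of $v_j$ satisfies $x_r[i_r]=j$;
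- the $t$-th cuts of $v_1,\dots,v_k$ have the same signature.

Start with empty prefixes. Given the prefixes for $t-1$, append a table $x$ and the pad or pads that follow it. The signature of the $t$-th cut depends on $x$ but not on $j$. This is trivial for $t=1$. For $t>1$, the runs read the same input from the previous cut onward, and by (a) they do not uncover its base.

Since $(k/(k-1))^N\ge e^k>B$, more than $(k-1)^N$ tables share a signature. In some coordinate $i$ these tables take all $k$ values, as otherwise there would be at most $(k-1)^N$ of them. Set $i_t=i$, and extend each $v_j$ using one of these tables with $x[i]=j$. This completes the induction.

For $t=m$ we have $f(v_jy)=y[j]$. Between the $m$-th cut and the end of $\bar p_0$, the input $\widehat{v_jy}$ does not depend on $j$. By (b), the signature of the exit depends only on $y$. As $B<2^k$, two vectors $y\ne y'$ give the same signature. Choose $j$ with $y[j]\ne y'[j]$.

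The runs on $\widehat{v_jy}$ and $\widehat{v_jy'}$ have the same base, so they meet at the exit. Its position is at least $M$ and smaller than $\Lambda$. Switching from the first run to the second, $\mathcal H$ accepts a word of length $\Lambda$ that begins with $v_jy$ and ends with $\overline{y'[j]}$. This word is not in $L$. ◀

► **Theorem 3.** *Let the target be the DVPA $\mathcal T_g$, of size $k^{O(1)}$, for a uniformly random $g$. There is a teacher returning shortest counterexamples with the following property. Consider any learner, possibly randomized, with membership, stack-content and equivalence queries. Stop it after $2^{k/2}$ queries, or when it proposes a DPDA of size greater than $2^{k/2}$. With probability at least $1-2^{-k/2}$, it has received no YES and no counterexample longer than $\Lambda=k^{O(1)}$.*

*Proof.* For each $\mathcal H$ of size at most $2^{k/2}$, fix a shortest word $w_{\mathcal H}$ on which $\mathcal H$ and $L$ disagree. By Lemma 2, $|w_{\mathcal H}|\le\Lambda$. Neither $L$ nor $L_g$ contains a word shorter than $\Lambda$. So if they agree on $w_{\mathcal H}$, then it is a shortest counterexample for $\mathcal T_g$, and the teacher returns it. In all other cases the teacher answers correctly, using any shortest counterexample.

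Fix the learner's random bits. Consider the ideal execution in which membership queries are answered by $L$ and equivalence queries by $w_{\mathcal H}$. It does not depend on $g$, because stack contents do not. The real execution coincides with it unless $L$ and $L_g$ disagree on one of at most $2^{k/2}$ fixed words. By (1), this has probability at most $2^{k/2}e^{-k}\le2^{-k/2}$. ◀

## 4 Learning with a single copy

Let $\mathcal T$ accept by final state, and let the height be visible. We identify $w\in A^*$ with the configuration $c_0\cdot w$, and write $h(w)$ for its height.

We may assume that every push raises the height by one. Indeed, a longer push can be viewed as a sequence of such pushes through fresh busy, non-accepting states. This increases $|\mathcal T|$ and $\ell$ polynomially. The learner can emulate the added steps because it sees heights. It will copy only between configurations reached by pops, so it never copies inside such a sequence.

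The algorithm of [16] determines a transition by writing a chosen symbol on the stack. We can only use stacks that the target has produced. We therefore use copies to classify the states reached by pops, and classify heads by what happens until they are popped.

**Colours and traces.** The learner keeps a finite set of *probes* $(u,v)\in A^*\times A^*$, initially empty. The *colour* of $w$ is the list of observations $\mathrm{obs}(\langle w,u\rangle\cdot v)$ over all probes. It depends only on the state of $w$.

To obtain the *trace* $\mathrm{tr}(w,z)$, execute $z$ from $w$, stopping after the first step that takes the height below $h(w)$. For each step, record the observation before it and the change of height. For each pop, also record the colour after it. The trace depends only on $z$ and the head of $w$, and single-copy queries compute it.

The learner also keeps a finite set $Z$ of *tests*, initially $A$. Write $w\approx w'$ if $\mathrm{tr}(w,z)=\mathrm{tr}(w',z)$ for all $z\in Z$. This relation has at most $N=|Q||\Gamma|$ classes.

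A *refinement* is the addition of a probe that splits a colour, or of a test that splits a class. Neither addition merges colours or classes, so there are fewer than $|Q|+N$ refinements.

A word $g$ is *safe* for $w$ if executing $g$ from $w$ never takes the height below $h(w)$. Suppose that $y\approx s$ and that $g$ is safe for one of them. The procedure $\mathrm{Compare}(y,s,g)$ checks whether $\mathrm{tr}(y,gz)=\mathrm{tr}(s,gz)$ for all $z\in Z$.

► **Lemma 4.** *If $\mathrm{Compare}(y,s,g)$ fails, it yields a refinement. Otherwise $\mathrm{tr}(y,g)=\mathrm{tr}(s,g)$ and $yg\approx sg$.*

*Proof.* A failing word $gz$ is a test separating $y$ from $s$. If there is none, the first $|g|$ records agree, so $g$ is safe for both words. The trace $\mathrm{tr}(yg,z)$ is obtained from $\mathrm{tr}(y,gz)$ by deleting these records and stopping when the remaining height changes first have a negative sum. The same holds for $s$. ◀

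A *block at $w$* is a word that, executed from $w$, starts with a push and ends with the first return to height $h(w)$. The colour of a block $\beta$ is the colour of $w\beta$. The trace $\mathrm{tr}(w,\beta)$ shows whether $\beta$ is a block and, if so, its colour. All blocks at $w$ with the same first step lead to the same stack.

**Generating automata.** The learner keeps a set $S$ of pairwise inequivalent *selectors* and a partial table $B$. If defined, $B(s,a,e)$ is a block at $s\in S$ with first step $a$ and colour $e$. Initially, and after every refinement, $S=\{\epsilon\}$ and $B$ is empty.

Let $[w]$ be the selector equivalent to $w$. We need $[sa]$ for each $s\in S$ and each step $a$ that does not pop at $s$. We also need $[sB(s,a,e)]$ for each table entry. Whenever one of these words has no selector, we add it to $S$.

The hypothesis $\mathcal H$ has states $S$, initial state $\epsilon$ and stack alphabet $(S\times A)\cup\{\bot\}$. A state $s$ is accepting or busy according to $\mathrm{obs}(s)$. Its transition on an enabled step $b$ is as follows.

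- If $b$ is neutral at $s$, go to $[sb]$.
- If $b$ pushes at $s$, push $(s,b)$ and go to $[sb]$.
- If $b$ pops at $s$, let $e$ be the colour of $sb$ and let $(s',a)$ be the top symbol. Pop and go to $[s'B(s',a,e)]$.

If the table entry is undefined, or the top symbol in the last case is $\bot$, choose any legal transition.

For a DVPA target we make these choices so that $\mathcal H$ is a DVPA. If a return is neutral at $s$, we use the prescribed transition only on $\bot$ and pop arbitrarily on other symbols. The simulation below never uses these extra pops, because there the height of $\mathcal H$ equals that of the target configuration it represents.

**Processing a counterexample.** Take the sequence of steps that $\mathcal T$ performs on the counterexample. After some prefix $z=z_1\cdots z_r$, the observations of $\mathcal H$ and $\mathcal T$ differ. Otherwise both automata would perform the same steps and give the same answer.

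For $i=0,1,\dots,r$ we try to maintain a word $y$ with $|y|\le i$, starting with $y=\epsilon$. A push in $y$ is *pending* if the height never returns to its value before that push. The invariants are:

**(I1)** After $z_1\cdots z_i$, the state of $\mathcal H$ is $[y]$. Above $\bot$, its stack lists one symbol $([y'],a)$ for each pending push $a$ of $y$, where $y'$ is the prefix preceding that push.

**(I2)** $\mathrm{obs}(y\,z_{i+1}\cdots z_r)=\mathrm{obs}(z)$.

Let $b=z_{i+1}$ and $v=z_{i+2}\cdots z_r$. Since $A\subseteq Z$, the step $b$ has the same type at $y$ and at $[y]$. If it pops, it also produces the same colour. Every failed call of Compare ends the processing with a refinement.

If $b$ does not pop, call $\mathrm{Compare}(y,[y],b)$ and replace $y$ by $yb$. Lemma 4 gives (I1), and (I2) is unchanged.

If $b$ pops, write $yb=y'\beta$, where $\beta$ begins with the last pending push $a$ of $y$. Then $\beta$ is a block at $y'$. Let $e$ be its colour and let $s'=[y']$.

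1. Call $\mathrm{Compare}(y',s',\beta)$. Now $\beta$ is a block at $s'$ of colour $e$.
2. If $B(s',a,e)$ is undefined or longer than $\beta$, set it to $\beta$ and stop.
3. Let $\beta'=B(s',a,e)$ and call $\mathrm{Compare}(y',s',\beta')$. Now $\beta'$ is a block at $y'$ of colour $e$, and $y'\beta'\approx s'\beta'$.
4. The configurations $y'\beta$ and $y'\beta'$ have the same stack and colour. If $\mathrm{obs}(y'\beta v)\ne\mathrm{obs}(y'\beta'v)$, then the probe $(y'\beta,v)$ splits this colour. Add it and stop.
5. Replace $y$ by $y'\beta'$.

After item 5, the length bound holds by item 2, (I1) by item 3, and (I2) by item 4.

The invariants cannot hold for $i=r$, since they would make the observations of $\mathcal H$ and $\mathcal T$ after $z$ equal. Hence every counterexample causes a refinement or an update of $B$.

**Complexity.** Between refinements, $B$ has at most $N|A||Q|$ entries. Each is first set to a word of length at most $\ell$ and can then only get shorter. So there are $O(N^2|A||Q|\ell)$ equivalence queries.

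Both components of a probe have length at most $\ell$. A new selector or test is at most $\ell$ steps longer than an existing one, so all have length at most $N\ell+1$. Each round therefore takes polynomial time. We have proved the following.

► **Theorem 5.** *DPDA accepting by final state can be learned from equivalence queries and single-copy queries with visible height, in time polynomial in $|\mathcal T|$ and $\ell$. If the target is a DVPA, the single-copy queries need to return only the acceptance bit, and every hypothesis is a DVPA with at most $|Q||\Gamma|$ states.*

### 4.1 Single steps are necessary

► **Proposition 6.** *Suppose that ε-transitions always run to completion, so that the learner can observe and copy only waiting configurations. Then the lower bound of Theorem 3 holds for DPDA targets of size $k^{O(1)}$ and learners with equivalence queries and copy queries with visible height.*

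*Proof.* Simulate $\mathcal T_g$ by a DPDA whose top symbol holds both the top symbol and the state of $\mathcal T_g$. An initial ε-transition creates this symbol. After a pop, the automaton carries the simulated state in its control and writes it into the uncovered symbol by an ε-transition. It waits in one of two states, which have identical transitions and differ only in acceptance.

Copying a stack now copies the whole simulated configuration. The acceptance bit of any program is therefore that of an ordinary word determined by the program alone, and the height does not depend on $g$. Each copy query reduces to one membership query, and Theorem 3 applies. ◀

## 5 Learning with hidden height

With many copies, the learner can choose the state before every step. The target then behaves like a one-state automaton over a larger alphabet. We first learn such automata from ordinary queries, and then give the reduction.

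### 5.1 Simple grammars

A *simple grammar* over $\Delta$ has a start string of nonterminals. For each nonterminal $X$ and letter $a$, it has at most one rule $X\to a\gamma$, where $\gamma$ is a string of nonterminals. It *reads* a word by rewriting the leftmost nonterminal, and generates the word if the string becomes empty. The language $L(X)$ of a nonterminal is prefix-free and does not contain $\epsilon$.

Let $L$ be generated by a hidden simple grammar with $n$ nonterminals. In addition to the usual counterexamples, we allow words that the hypothesis can read but that are not prefixes of words in $L$. In this subsection $\ell$ bounds the lengths of counterexamples.

Write $L_u=u^{-1}L$ and call its words *completions* of $u$. A completion is *minimal* if none of its proper suffixes is a completion. If $u$ has a nonempty completion, let $\mathrm{top}(u)$ be the leftmost nonterminal after reading $u$. Then $L_u=L(\mathrm{top}(u))\,R$ for some language $R$.

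► **Lemma 7.** *Let $K$ be prefix-free, and let $s\in R$ have no proper suffix in $R$. Then $K$ is the set of prefix-minimal words $w$ with $ws\in KR$. In particular, $KR\cap\mathrm{Pre}(w)s$ determines whether $w\in K$.*

*Proof.* If $w\in K$, then $ws\in KR$. Conversely, let $ws=ks'$ with $k\in K$ and $s'\in R$. Then $|s'|\ge|s|$, so $k$ is a prefix of $w$. The claim follows because $K$ is prefix-free. ◀

Let $F(u,s)$ be the set of prefix-minimal words $w$ with $uws\in L$. Membership queries decide this set. For a prefix-free language $K$ and a word $k$, consider the equation

$$E(u,K,k):\qquad L_u=K\,L_{uk}.$$

A word *refutes* the equation if it belongs to exactly one side. If we can decide $K$, we can test this with membership queries.

► **Lemma 8.** *In (i) and (ii), let $s$ be a minimal completion of $uk$.*

*(i) If $k\in L(\mathrm{top}(u))$, then $E(u,F(u,s),k)$ holds.*

*(ii) If $y$ refutes $E(u,F(u,s),k)$, then for every prefix-free $K$, some word of $C(y,s)=\{y\}\cup\mathrm{Pre}(y)s$ refutes $E(u,K,k)$.*

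*(iii) Let $\mathrm{top}(u)=\mathrm{top}(u')=X$, let $k$ be a prefix of a word in $L(X)$, let $r$ be a completion of $u$, and let $W$ be prefix-closed. If no word of $W\,\mathrm{Suf}(r)$ refutes $E(u,K,k)$, then no word of $W$ refutes $E(u',K,k)$.*

*Proof.* For (i), we have $L_u=L(\mathrm{top}(u))L_{uk}$, and Lemma 7 gives $F(u,s)=L(\mathrm{top}(u))$.

For (ii), suppose that no word of $\mathrm{Pre}(y)s$ refutes $E(u,K,k)$. By Lemma 7, $K$ and $F(u,s)$ agree on $\mathrm{Pre}(y)$. Hence $y$ refutes $E(u,K,k)$.

For (iii), write $L_u=L(X)R$ and $L_{u'}=L(X)R'$, and put $K'=K\cdot k^{-1}L(X)$. The two equations read $L(X)R=K'R$ and $L(X)R'=K'R'$. Apply Lemma 7 with the shortest suffix of $r$ in $R$. It shows that $L(X)$ and $K'$ agree on $W$. As $W$ is prefix-closed, so do $L(X)R'$ and $K'R'$. ◀

**Sources.** The learner first proposes the empty language. Unless this is correct, it obtains a word $r_0\in L$.

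It keeps a finite prefix-closed set $W$, initially $\{\epsilon\}$, and a list of *sources* $(u_i,r_i,p_i)$, initially empty. Here $r_i$ is a minimal completion of $u_i$, and $p_i$ is a nonempty prefix of $r_i$. Let $s_i$ be the shortest suffix of $r_i$ that is a completion of $u_ip_i$. Put

$$P_i=F(u_i,s_i),\qquad R_i=L_{u_ip_i},\qquad E_i=E(u_i,P_i,p_i).$$

The language $P_i$ contains a prefix of $p_i$. It does not contain $\epsilon$, because $s_i$ is a proper suffix of the minimal completion $r_i$. The languages $P_i$ will be the nonterminals of the hypothesis. For some pairs $(i,a)$, the learner stores a *witness* $w$ with $aw\in P_i$.

The invariants are:

**(J1)** The nonterminals $X_i=\mathrm{top}(u_i)$ are distinct.

**(J2)** The word $p_i$ is a prefix of the unique prefix of $r_i$ in $L(X_i)$.

**(J3)** For each proper nonempty prefix $k$ of $p_i$ and each prefix-free $K$, some word of $W$ refutes $E(u_i,K,k)$.

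When a word $y$ refutes $E_i$, we *advance* $i$. That is, we add all prefixes of words in $C(y,s_i)$ to $W$, extend $p_i$ by the next letter of $r_i$, and discard the witnesses of $i$. By Lemma 8(i), the old $p_i$ was not in $L(X_i)$, so the extension exists and preserves (J2). Lemma 8(ii) preserves (J3).

After every change of its data, the learner restarts the construction of the hypothesis.

**Selecting a source.** Let $r$ be a nonempty completion of $u$. The procedure $\mathrm{Select}(u,r)$ examines each source $i$ as follows.

1. Suppose that some $y\in W\,\mathrm{Suf}(r)$ refutes $E(u,P_i,p_i)$. If a word of $\mathrm{Pre}(y)\,\mathrm{Suf}(r_i)$ refutes $E_i$, advance $i$. If none does, skip $i$.
2. Otherwise $r$ itself does not refute the equation, so $r=wz$ with $w\in P_i$ and $z\in L_{up_i}$. For each proper nonempty prefix $k$ of $p_i$, let $s$ be the shortest suffix of $p_iz$ that is a completion of $uk$. Search $W\,\mathrm{Suf}(p_iz)$ for a word refuting $E(u,F(u,s),k)$. If some search fails, skip $i$.
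3. If all searches succeed, return $(i,z)$. We call $E(u,P_i,p_i)$ a *selected* equation.

A skipped source satisfies $X_i\ne\mathrm{top}(u)$. In item 1 this follows from (J2) and Lemma 8(iii), applied from $u_i$ to $u$ with the set $\mathrm{Pre}(y)$. In item 2 it follows from (J2), (J3) and Lemma 8(iii), applied from $u$ to $u_i$.

If all sources are skipped, we create a new one. It consists of $u$, the shortest suffix of $r$ that is a completion of $u$, and the first letter of that suffix. This preserves the invariants.

If Select returns $(i,z)$, then $z$ is a proper suffix of $r$. Lemma 8(i) and (ii) give two further properties.

**(S1)** The word $p_i$ is a prefix of a word in $L(\mathrm{top}(u))$. Indeed, $p_iz$ has a prefix in this language, and no proper prefix of $p_i$ belongs to it.

**(S2)** For each proper nonempty prefix $k$ of $p_i$, the learner knows a set $C(y,s)$ that contains a refutation of $E(u,K,k)$ for every prefix-free $K$.

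**Generating grammars.** To obtain the start string, begin with $(u,r)=(\epsilon,r_0)$. While $r\ne\epsilon$, call $\mathrm{Select}(u,r)$. If it returns $(j,z)$, append $P_j$ and continue with $(up_j,z)$. At the end, $L_u=\{\epsilon\}$.

A witness $w$ for $(i,a)$ gives a rule in a similar way. Begin with $(g,r)=(a,ws_i)$, so that $r$ is a completion of $u_ig$. While $g$ has no prefix in $P_i$ and $r\ne\epsilon$, call $\mathrm{Select}(u_ig,r)$. If it returns $(j,z)$, append $P_j$ and continue with $(gp_j,z)$. Let $\gamma$ be the string produced. There are three outcomes.

- If $g\in P_i$, create the rule $P_i\to a\gamma$.
- If $g$ has no prefix in $P_i$, then $r=\epsilon$, so $g\in L_{u_i}$ refutes $E_i$. Advance $i$.
- Otherwise $g=g'p_j$ and $g'k\in P_i$ for a proper nonempty prefix $k$ of the last word $p_j$. We show how to advance $i$ in this case too.

Put $K=g'^{-1}P_i$. By (S2) we find a word $y$ refuting $E(u_ig',K,k)$. If $g'y$ does not refute $E_i$, then $L_{u_ig'}$ and $KR_i$ agree on $y$. If no word of $g'k\,\mathrm{Suf}(y)$ refutes $E_i$, then $R_i$ and $L_{u_ig'k}$ agree on $\mathrm{Suf}(y)$. Together these would contradict the choice of $y$, so one of these words refutes $E_i$.

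**Processing a counterexample.** For a string $\gamma$ of hypothesis nonterminals, let $P_\gamma$ be the product of the corresponding languages $P_j$. Let $x$ be the counterexample, and let $\gamma_t$ be the string of the hypothesis after reading $t$ letters of $x$.

If $x\in L$, put $y=x$. Otherwise append to $x$ a word of $P_{\gamma_{|x|}}$, made of prefixes of the words $p_j$, and call the result $y$. In the latter case $y\notin L$.

Consider the statement "$y\in L$", followed for $t=0,\dots,|x|$ by the statements "$y$ without its first $t$ letters is in $P_{\gamma_t}$". A statement is false if the hypothesis has become stuck. The first and last statements have different truth values, so two consecutive ones do. There are three cases.

*The first two statements differ.* Then $y$ refutes $L=P_{\gamma_0}$. This equation is the composition of the selected equations for the start string. Hence a suffix of $y$ refutes one of them.

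*The change occurs at a missing rule for $(i,a)$.* Then $y=x$, and $x$ has a factor $aw\in P_i$. Store $w$ as a new witness.

*The change occurs at a rule $P_i\to a\gamma$.* Then some factor $w$ of $y$ belongs to exactly one of $a^{-1}P_i$ and $P_\gamma$. By Lemma 7, some $y'\in\mathrm{Pre}(w)s_i$ belongs to exactly one of $(a^{-1}P_i)R_i$ and $P_\gamma R_i$.

Let $g\in P_i$ be the word reached when the rule was created. Test $E_i$ on $ay'$ and on $g\,\mathrm{Suf}(y')$. Test the selected equations of the rule on $\mathrm{Suf}(y')$. If none were refuted, the four languages

$$(a^{-1}P_i)R_i,\qquad L_{u_ia},\qquad P_\gamma L_{u_ig},\qquad P_\gamma R_i$$

would agree on $y'$, which is impossible.

Thus we obtain a new witness, a refutation of some $E_i$, or a refutation of a selected equation $E(u,P_j,p_j)$. In the second case we advance $i$. In the third we add all prefixes of the refuting word to $W$, and call this an *exclusion*. By (S1) and Lemma 8(iii), Select will never again return $j$ for a word with the same top as $u$, as long as $p_j$ is unchanged.

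**Complexity.** By (J1), there are at most $n$ sources. A new completion $r_j$ is a suffix of $r_0$ or of a word $ws_i$ with $|w|\le\ell$. Hence $|r_j|\le n\ell$, and at most $n^2\ell$ pairs $(j,p_j)$ ever occur. Each pair accounts for at most one advance, $|\Delta|$ witnesses and $n$ exclusions. So the data change polynomially many times.

The start string and each rule take at most $(n+1)\ell$ calls of Select. Thus all words $g$ and $u_i$ have polynomial length. Each change increases the maximal length in $W$ by at most a fixed polynomial in $n$ and $\ell$. The number of words it adds is at most quadratic in the new maximal length. Hence $W$ has polynomial size, and all searches take polynomial time.

Finally, $P_i$ has an $a$-rule only if $u_ia$ has a completion. We have proved the following.

► **Lemma 9.** *Simple grammars can be learned from membership and equivalence queries, with simple grammars as hypotheses, in time polynomial in $n$, $|\Delta|$ and $\ell$. This remains true with the additional counterexamples allowed above. For each nonterminal of a hypothesis there is a word $u$ such that the nonterminal has an $a$-rule only if $ua$ is a prefix of a word in $L$.*

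### 5.2 From pushdown automata to simple grammars

Let $\mathcal T$ accept by empty stack. A probe is now a pair $(c,v)$, where $c$ is a configuration given by a program and $v\in A^*$. The colour of a configuration $d$ lists $\mathrm{obs}(\langle d,c\rangle\cdot v)$ over all probes. The learner keeps a set $S$ of configurations with distinct colours. Initially $S=\{c_0\}$ and there are no probes.

Let $\Delta=S\times A\times S$. A letter $(s,a,s')$ is *executable* on a stack $\sigma$ if $a$ is enabled with the state of $s$ and the stack $\sigma$, and leads to the colour of $s'$. Executing the letter changes $\sigma$ as that step does.

Let $L$ consist of the executable words that take $\bot$ to the empty stack. It is generated by a simple grammar with nonterminals $\Gamma$, and copy queries decide it. We run the learner of Lemma 9 on $L$, restarting it whenever $S$ or the probes change.

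**Generating automata.** A proposed grammar $G$ defines an automaton $\mathcal H$ with states $S$ and initial state $c_0$, accepting by empty stack. A rule $P\to(s,a,s')\gamma$ becomes a transition from $s$ to $s'$ on step $a$ that replaces $P$ by $\gamma$, with the leftmost symbol on top. A fresh initial stack symbol stands for the start string. Missing transitions of heads without a $\tau$-rule lead to a sink that never pops.

This automaton is deterministic. Indeed, by the last sentence of Lemma 9, all letters in the rules for $P$ are executable on one fixed stack of $\mathcal T$.

**Processing a counterexample.** Let $z_1\cdots z_r$ be the steps of $\mathcal T$ on a counterexample $x$. Put $s_0=c_0$. For $i=1,\dots,r$, do the following.

1. Let $d_i=c_{i-1}\cdot z_i$. If no element of $S$ has its colour, add $d_i$ to $S$ and restart.
2. Let $s_i\in S$ have the colour of $d_i$, and put $c_i=\langle s_i,d_i\rangle$.
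3. If $\mathrm{obs}(c_i\cdot v)\ne\mathrm{obs}(d_i\cdot v)$ for a prefix $v$ of $z_{i+1}\cdots z_r$, then the probe $(d_i,v)$ splits a colour. Add it and restart.

If there is no restart, item 3 gives $\mathrm{obs}(c_i)=\mathrm{obs}(c_0\cdot z_1\cdots z_i)$ for all $i$. Hence

$$\tilde z=(s_0,z_1,s_1)(s_1,z_2,s_2)\cdots(s_{r-1},z_r,s_r)$$

is executable. Call a word over $\Delta$ *consistent with $x$* if it starts in $s_0$, adjacent state components match, and its input letters form a prefix of $x$. The enabled step and the next colour are determined at every point, and no further step on $x$ is possible at $c_r$. So every executable word consistent with $x$ is a prefix of $\tilde z$.

If $\mathcal T$ accepts $x$, then $\tilde z\in L$. The grammar $G$ does not generate it, since $\mathcal H$ rejects $x$. We return $\tilde z$ as a counterexample.

If $\mathcal H$ accepts $x$, its run spells a word $w$ that is generated by $G$ and consistent with $x$. We simulate at most $r+1$ steps of this run. If $|w|>r$, the first $r+1$ letters are not executable, although $G$ reads them. They form a counterexample of the additional kind. If $|w|\le r$, then $w\notin L$, as otherwise $w$ would be a prefix of $\tilde z$ and $\mathcal T$ would accept $x$. So $w$ is a counterexample.

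**Complexity.** Each restart enlarges $S$ or splits a colour, so there are at most $2|Q|$ restarts. Each adds $O(\ell)$ entries to a common program defining $S$ and the probes. Between restarts, Lemma 9 applies with $n=|\Gamma|$, $|\Delta|\le|Q|^2|A|$ and counterexamples of length at most $\ell+1$. This proves our last result.

► **Theorem 10.** *DPDA accepting by empty stack can be learned from equivalence queries and copy queries, with the height hidden, in time polynomial in $|\mathcal T|$ and $\ell$. All hypotheses are DPDA.*

## 6 Future work

For DVPA, reading the stack leaves deterministic hypotheses exponentially hard to learn, whereas one blind copy per query gives a polynomial algorithm. Several questions remain.

**Final states with hidden height.** Section 5 relies on words that empty the stack. We have not shown that the height can be hidden under final-state acceptance, or that a single copy suffices in Theorem 10.

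**Nondeterministic hypotheses.** The language of Section 3 has a small nondeterministic visibly pushdown automaton, which guesses $j=x_1[i_1]$. Can DVPA be learned efficiently with such hypotheses and no access to the stack?

**Compressed runs.** Shortest counterexamples and ε-runs can be exponentially long. Compressed counterexamples are handled in [16] for an accessible stack. We leave open whether compression can remove the dependence on $\ell$ for an opaque stack.
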